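# How much forgetting does it take to learn to signal?

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Lewis signaling game, a sender and a receiver must build a code from scratch, guided only by whether each message was understood. Roth–Erev reinforcement solves the game with two equally likely states, but with more states it can lock in a defective code. Simulations have long suggested that forgetting old rewards is a remedy. We determine exactly how much forgetting is needed. Suppose that a fraction $\delta_t$ of all accumulated weight is discarded in round $t$, where $\delta_t$ is nonincreasing. In every game with at least three states and at least as many signals as states, the probability of successful communication tends to one almost surely if and only if $\sum_t\delta_t^2=\infty$. The criterion does not depend on the state probabilities or the initial weights.

## 1 Introduction

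Two learners often have to agree on a code that neither has been given. A user and an adaptive interface are in this position, and so are two reinforcement learning agents joined by a communication channel. Each side can be judged only through the other, and both keep changing. The signaling game of Lewis (1969) is the basic model. A sender sees a state and emits a signal, a receiver sees the signal and guesses the state, and both are rewarded for a correct guess.

The most studied learning rule for this game chooses each action in proportion to its accumulated reward (Roth and Erev, 1995; Skyrms, 2010). Argiento et al. (2009) proved that it reaches perfect communication with two equally likely states and two signals. Hu, Skyrms and Tarrès (2011) showed that this fails with positive probability in larger games. Two states can end up sharing one signal while another state occupies two. Barrett and Zollman (2009) proposed forgetting as a way out and supported the proposal, largely by simulation, for several rules. Catteeuw and Manderick (2014) studied discounted Roth–Erev learning experimentally. They proved convergence for an extreme rule that commits forever after a single success. Convergence has also been proved for other purpose-built rules, such as that of Shearer. To our knowledge, the discounted Roth–Erev rule itself has had no such proof.

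This leaves the question: "Does forgetting guarantee that reinforcement learners come to communicate, and how much of it do they need?" We answer it for every nonincreasing forgetting schedule. Any constant positive rate suffices, and a rate of order $t^{-\beta}$ suffices exactly when $\beta\le 1/2$.

The criterion matches the one Pemantle (1990) found for a single time-dependent Pólya urn to be taken over by one color. In that urn the proportions are martingales. Here the urns exert selection on one another, and selection acts at first order in the step size while random drift acts only at second order. Our main task is to show that selection is nevertheless negligible in the long run.

### 1.1 Formalization of the signaling problem

There are $n$ states, with probabilities $p_1,\dots,p_n$, and $m$ signals. Each pair $(i,j)$ of a state and a signal has a weight $W_t(i,j)$. In round $t\ge1$, a state $i$ is drawn from $p$, independently of the past. The sender picks signal $j$ with probability proportional to $W_{t-1}(i,j)$. The receiver then guesses state $k$ with probability proportional to $W_{t-1}(k,j)$.

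If $k=i$, the pair $(i,j)$ is *rewarded* and $\xi_t$ is its indicator matrix. Otherwise $\xi_t=0$. The weights become
$$
W_t=(1-\delta_t)W_{t-1}+\xi_t .
$$
Each player can maintain its own copy of $W_t$ from its own observations. Setting $\delta_t\equiv0$ gives the rule studied by Argiento et al. and by Hu, Skyrms and Tarrès.

Let $H_t$ be the conditional probability of a correct guess in round $t+1$, given the first $t$ rounds. The players *learn to signal* if $H_t\to1$.

### 1.2 Assumptions

We impose two conditions throughout.

1. $m\ge n\ge2$, the number $p_*=\min_i p_i$ is positive, and all entries of $W_0$ are positive.
2. $1>\delta_1\ge\delta_2\ge\dots\ge0$.

The first makes perfect communication possible and every choice initially available. The second allows long plateaus and abrupt drops.

Below, $c$ and $C$ are positive constants that may change from line to line. They may depend on the game, on $W_0$ and on the schedule, but not on $t$ or on the realized play. "Large $t$" means beyond a deterministic threshold. We write $\mathbb E_{t-1}$ for expectation given the first $t-1$ rounds and $\Delta$ for the change in round $t$.

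### 1.3 Preliminaries

We regard each pair $e=(i,j)$ as an edge between a state and a signal. Let $E_v$ be the set of edges at a vertex $v$. Distinct edges with a common endpoint are *rivals*. For a positive matrix $x$, put $x_v=\sum_{e\in E_v}x_e$ and $|x|=\sum_e x_e$, and define
$$
s_{v,e}=\frac{x_e}{x_v},\qquad q_e=s_{i,e}s_{j,e},\qquad f_e=p_iq_e,\qquad g_{v,e}=\frac{f_e}{s_{v,e}}\le 1,
$$
$$
H=\sum_e f_e,\qquad H_v=\sum_{e\in E_v}f_e,\qquad D_v=\sum_{e\in E_v}s_{v,e}(g_{v,e}-H_v)^2,\qquad D=\sum_vD_v .
$$
The displayed quantities are unchanged when $x$ is rescaled. At $x=W_{t-1}$, the *shares* $s_{v,e}$ are the choice probabilities, $f_e$ is the probability that $e$ is rewarded, and $H=H_{t-1}$. The variance $D$ measures the strength of selection.

The shares at $v$ change only when some $e'\in E_v$ is rewarded. They are then updated by
$$
s_{v,e}\leftarrow(1-\alpha_v)s_{v,e}+\alpha_v\mathbf 1\{e=e'\}, \tag{1}
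$$
where $\alpha_v=1/\big(1+(1-\delta_t)(W_{t-1})_v\big)$. Hence
$$
\mathbb E_{t-1}\Delta s_{v,e}=\alpha_v(f_e-s_{v,e}H_v)=\alpha_vs_{v,e}(g_{v,e}-H_v). \tag{2}
$$
Both shares of $e=(i,j)$ change in the same round only if $e$ is rewarded, so $\Delta s_{i,e}\Delta s_{j,e}\ge0$. Expanding $H$ gives $\mathbb E_{t-1}\Delta H\ge\sum_v\alpha_vD_v\ge0$. Thus $H_t$ is a bounded submartingale and converges almost surely. This computation is due to Hu, Skyrms and Tarrès, who gave it for equally likely states without forgetting.

Besides standard martingale results, we use the following theorem.

**Theorem 1 (Łojasiewicz, 1965).** *Let $P$ be a real-analytic function on a real-analytic Riemannian manifold. Every point $z_0$ has a neighborhood on which $|P(z)-P(z_0)|^\theta\le C\|\nabla P(z)\|$, for some $C>0$ and $\theta\in[1/2,1)$.*

Substituting $s_{v,e}=z_{v,e}^2$ makes $H$ a polynomial on a product of unit spheres, with values in $[0,1]$. Its Riemannian gradient has components $2z_{v,e}(g_{v,e}-H_v)$ and squared norm $4D$. By compactness, there are a finite set $\mathcal C\subset[0,1]$ and an exponent $\theta\in[1/2,1)$ such that
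$$
\operatorname{dist}(H,\mathcal C)^\theta\le C\sqrt D \tag{3}
$$
for every positive matrix.

Forgetting old rewards is equivalent to inflating new ones. Set
$$
a_t=\prod_{l\le t}(1-\delta_l)^{-1},\qquad A_t=\sum_{l\le t}a_l,\qquad \gamma_t=\frac{a_t}{A_t},\qquad Z_t=a_tW_t=W_0+\sum_{l\le t}a_l\xi_l .
$$
The sequence $a_t\ge 1$ is nondecreasing. The normalized weights $x_t=Z_t/A_t$ satisfy $|x_t|\le2$ for large $t$, and for $t\ge2$,
$$
x_t=(1-\gamma_t)x_{t-1}+\gamma_t\xi_t. \tag{4}
$$
Write $L_T=\sum_{t\le T}\gamma_t^2$. Call a round $t$ *regular* if $\gamma_{2t}\ge\max\{\gamma_t/2,\ t^{-2/3}\}$.

**Lemma 2.** *The sequence $\gamma_t$ is nonincreasing, and it tends to zero if $\delta_t$ does. The series $\sum\gamma_t^2$ and $\sum\delta_t^2$ converge or diverge together. Moreover, $\sum_{t\le T,\ t\text{ regular}}\gamma_t^2\ge L_T/4-C$.*

**Proof.** The numbers $N_t=1/\gamma_t$ satisfy $N_1=1$ and $N_t=(1-\delta_t)N_{t-1}+1$. Induction gives $\delta_tN_t\le1$. Therefore $\gamma_t\ge\delta_t$ and $N_t-N_{t-1}=1-\delta_tN_{t-1}\ge0$. If $N_t$ is bounded, then $\delta_tN_{t-1}\to1$, so $\delta_t$ does not tend to zero. The recursion also gives
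$$
\gamma_t^2\le\gamma_t\gamma_{t-1}=\gamma_{t-1}-\gamma_t+\delta_t\gamma_t\le\gamma_{t-1}-\gamma_t+\tfrac12(\delta_t^2+\gamma_t^2),
$$
so $\sum\gamma_t^2\le3+\sum\delta_t^2$. Finally,
$$
L_T\le1+2\sum_{t\le T}\gamma_{2t}^2\le1+2\sum_{t\le T,\ t\text{ regular}}\gamma_t^2+\frac{L_T}2+2\sum_t t^{-4/3}. \qquad\blacksquare
$$

## 2 Theoretical analysis of learning with forgetting

**Theorem 3.** *Under the assumptions of Section 1.2, the following hold.*

*(a) If $\sum_t\delta_t^2=\infty$, then $H_t\to1$ almost surely.*

*(b) If $\sum_t\delta_t^2<\infty$ and $n\ge3$, then $\lim_tH_t\le1-p_*$ with positive probability.*

We first treat rates that stay bounded away from zero. Here a trapping argument suffices, of the kind familiar from discounted models of network formation (Pemantle and Skyrms, 2004). It applies to a wider family of rules.

**Proposition 4.** *Let the players start from arbitrary positive shares and update them by (1), with history-dependent steps $\alpha_v\in[\alpha_0,1)$ for some $\alpha_0>0$. The states may be dependent, provided each has conditional probability at least $p_*$ in every round. Then almost surely $H_t\to1$ and only finitely many guesses are wrong.*

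**Proof.** Suppose that the last $l\ge1$ rewards among $e$ and its rivals all went to $e$. Both shares of $e$ are then at least $1-(1-\alpha_0)^l$. In each round, $e$ is rewarded with probability at least $p_*\alpha_0^2$, and some rival with probability at most $2(1-\alpha_0)^l$. So after any reward of $e$, the conditional probability that no rival is ever rewarded again is at least
$$
\prod_{l\ge1}\Big(1+\frac{2(1-\alpha_0)^l}{p_*\alpha_0^2}\Big)^{-1}>0 .
$$
By Lévy's zero–one law, the edges rewarded infinitely often almost surely form a matching.

If this matching missed a state, it would also miss a signal. The shares at those two vertices would eventually be constant and positive. The edge between them would then be rewarded infinitely often, by the conditional Borel–Cantelli lemma. Hence the matching covers all states. Its edges collect rewards at a linear rate, so the error probability decays exponentially and is summable. $\blacksquare$

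In Lemmas 5–8 we assume that $\delta_t\to0$ and $\sum\delta_t^2=\infty$. Thus $\gamma_t\downarrow0$ and $L_T\to\infty$.

We need a potential whose downward jumps are $O(\gamma_t)$. The function $H$ does not qualify, because rarely rewarded vertices take much larger steps. We therefore truncate it. Let $K=12$ and, for $z\ge0$, define
$$
u(z)=\int_0^z\frac{dh}{1+(h-K)_+^4},\qquad \psi(z)=\int_0^z\frac{u(h)}h\,dh,\qquad \omega=\psi-u,\qquad\bar\omega=\min\{\omega,K\}.
$$
The function $u$ is concave, strictly increasing, bounded by $K+2$, and equal to the identity on $[0,K]$. We have $\omega'(z)=u(z)/z-u'(z)\ge0$. So $\omega$ vanishes on $[0,K]$, is positive beyond $K$, and increases to infinity. Extended by zero to negative arguments, it is $C^3$. We will use
$$
\omega(z)\le \frac{z\,\bar\omega(z)}K,\qquad 0\le z-\psi(z)\le z-u(z)\le\frac{z\,\bar\omega(z)}K. \tag{5}
$$
The first inequality holds because $\omega(z)\le z$ and $\omega$ vanishes below $K$. The last holds because $1-u(z)/z=\int_0^z\omega'(h)h^{-1}dh\le\min\{1,\omega(z)/K\}$.

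Define the *fitness* of an edge, a weighted form of the efficiency used by Hu, Skyrms and Tarrès, and the truncated potential:
$$
\varphi_e(x)=\frac{f_e}{x_e}=\frac{p_ix_e}{x_ix_j},\qquad V(x)=\sum_ex_e\,\psi(\varphi_e(x))\in[0,H].
$$
Let $y_t=(1-\gamma_t)x_{t-1}$ be the weights after forgetting and before the reward. Put
$$
\Omega_t=\sum_ef_e(y_t)\,\bar\omega(\varphi_e(y_t)),\qquad S_t=D(y_t)+\Omega_t .
$$

**Lemma 5.** *There is a constant $\lambda\in(0,1]$ such that, for large $t$,*
$$
\mathbb E_{t-1}\exp\Big(-\lambda\,\frac{V(x_t)-V(x_{t-1})}{\gamma_t}\Big)\le1-cS_t+C\gamma_t^3, \tag{6}
$$
$$
\operatorname{dist}(V(x_{t-1}),\mathcal C)^\theta\le C\sqrt{S_t}. \tag{7}
$$

**Proof.** Write $x=x_{t-1}$, $y=y_t$, $\gamma=\gamma_t\le1/2$, $\Omega=\Omega_t$ and $\varphi_e=\varphi_e(y)$.

*The effect of forgetting.* Fitness is homogeneous of degree $-1$, so $\frac d{dh}V(hx)=\sum_ex_e\,\omega(\varphi_e(hx))\ge0$. By (5),
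$$
0\le b:=\frac{V(x)-V(y)}\gamma\le2\sum_ey_e\,\omega(\varphi_e)\le\frac\Omega6. \tag{8}
$$
Also by (5), $0\le H-V(x)\le H-V(y)\le\Omega/K$. Together with (3), the bound $\Omega\le K$ and $\theta\ge1/2$, this proves (7).

*The effect of a reward.* At any positive matrix, with shares and fitnesses evaluated there,
$$
\frac{\partial V}{\partial x_e}=\omega(\varphi_e)+\sum_{v\in e}\ \sum_{e'\in E_v\setminus\{e\}}s_{v,e'}\big(u(\varphi_e)-u(\varphi_{e'})\big). \tag{9}
$$
Add mass $h\in[0,\gamma]$ to the entry $e=(i,j)$ of $y$. For an endpoint $v$ of $e$, let $\kappa=y_v/(y_v+h)$. A rival $e'\in E_v$ now has share $\kappa s_{v,e'}$ and fitness $\kappa\varphi_{e'}$.

The new fitness of $e$ is at least $\kappa\varphi_e$, since its share at the other endpoint has increased. It is also at least $\varphi_e^-:=(1/\varphi_e+\gamma/p_*)^{-1}$, since
$$
\frac{(y_i+h)(y_j+h)}{y_e+h}=y_i+y_j-y_e+h+\frac{(y_i-y_e)(y_j-y_e)}{y_e+h}\le\frac{y_iy_j}{y_e}+h .
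$$
For each vertex $v$ and $e\in E_v$, define
$$
U_e=u(\kappa\varphi_e),\qquad \bar U=\sum_{e\in E_v}s_{v,e}U_e,\qquad R_{v,e}=\frac1\gamma\int_0^\gamma\kappa\,(U_e-\bar U)\,dh .
$$
Integrating (9) gives $V(x_t)-V(x)\ge\gamma Y$, where
$$
Y=-b+\sum_{e=(i,j)}\xi_t(e)\big(\bar\omega(\varphi_e^-)+R_{i,e}+R_{j,e}\big),\qquad |Y|\le C.
$$

*The terms $R_{v,e}$.* Since $f_e=y_vs_{v,e}\varphi_e$,
$$
\Gamma_v:=\sum_{e\in E_v}f_eR_{v,e}=\frac{y_v}{2\gamma}\int_0^\gamma\kappa\sum_{e,e'\in E_v}s_{v,e}s_{v,e'}(\varphi_e-\varphi_{e'})(U_e-U_{e'})\,dh .
$$
Every term of the double sum is nonnegative. We compare it with
$$
D_v=\frac12\sum_{e,e'\in E_v}s_{v,e}s_{v,e'}(g_{v,e}-g_{v,e'})^2,\qquad g_{v,e}=y_v\varphi_e .
$$
If both fitnesses are at most $2K$, then $|U_e-U_{e'}|\ge\kappa u'(2K)|\varphi_e-\varphi_{e'}|$. Since $\gamma^{-1}\int_0^\gamma\kappa^2dh=y_v/(y_v+\gamma)\ge y_v/3$, these pairs contribute at most $C\Gamma_v$ to $D_v$. The remaining pairs contribute at most
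$$
\sum_{e\in E_v:\,\varphi_e>2K}s_{v,e}g_{v,e}^2\le\sum_{e:\,\varphi_e>2K}f_e\le\frac{\Omega}{\bar\omega(2K)} .
$$
With $\Gamma=\sum_v\Gamma_v$, we conclude that
$$
S_t\le C(\Gamma+\Omega). \tag{10}
$$

For the second moment, fix $v$ and $h$, and choose $\varphi^*$ with $u(\kappa\varphi^*)=\bar U$. Concavity and $u(0)=0$ give $z|u(z)-u(z')|\le u(z)|z-z'|$ for all $z,z'>0$. Hence
$$
\varphi_e(U_e-\bar U)^2\le(K+2)(\varphi_e-\varphi^*)(U_e-\bar U).
$$
Averaging with weights $s_{v,e}$ removes the term containing $\varphi^*$. Jensen's inequality and $\kappa\le1$ now yield
$$
\sum_{e\in E_v}f_eR_{v,e}^2\le(K+2)\Gamma_v. \tag{11}
$$

*The terms $\bar\omega(\varphi_e^-)$.* We claim that
$$
\bar\omega(\varphi_e)\le3\bar\omega(\varphi_e^-)+C\gamma^3. \tag{12}
$$
Choose $K'$ with $\omega(K')\ge K$. If $\varphi_e\ge2K'$, then $\varphi_e^-\ge K'$ for large $t$, and (12) is immediate. Otherwise $d=\varphi_e-\varphi_e^-\le C\gamma$. Put $z=\varphi_e^-$. Bounding a third difference of $\omega$ and using monotonicity gives
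$$
\omega(z+d)\le3\omega(z)-3\omega(z-d)+\omega(z-2d)+Cd^3\le3\omega(z)+C\gamma^3,
$$
which proves (12).

By (8), (11) and (12),
$$
\mathbb E_{t-1}Y\ge\Gamma+\Omega/6-C\gamma^3,\qquad\mathbb E_{t-1}Y^2\le C(\Gamma+\Omega).
$$
For small $\lambda$ we have $\exp(-\lambda Y)\le1-\lambda Y+\lambda^2Y^2$. Taking $\lambda$ small enough and applying (10) proves (6). $\blacksquare$

The next lemma says that the total effect of selection is small compared with that of random drift.

**Lemma 6.** *For a fixed large $t_0$, we have $\sum_{t=t_0}^T\gamma_t\,\mathbb E\sqrt{S_t}=o(L_T)$.*

**Proof.** For $\gamma\in(0,1]$, define a continuous function $F_\gamma$ on $[-1,1]$ by
$$
F_\gamma(z)=\begin{cases}-\dfrac{(|z|+\gamma^{1/\theta})^{1-\theta}}{1-\theta},&z\le0,\\[3mm] F_\gamma(0)+\dfrac{1-\exp(-\lambda z/\gamma)}\lambda+\displaystyle\int_0^z(h+\gamma/\lambda)^{-\theta}dh,&z>0.\end{cases}
$$
These functions are uniformly bounded, and $F_\gamma(z)$ is nonincreasing in $\gamma$. The right derivative is $(|z|+\gamma^{1/\theta})^{-\theta}$ for $z<0$, and $\gamma^{-1}\exp(-\lambda z/\gamma)+(z+\gamma/\lambda)^{-\theta}$ for $z\ge0$. Therefore
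$$
c\min\{\gamma^{-1},|z|^{-\theta}\}\le F_\gamma'(z)\le2/\gamma, \tag{13}
$$
and $\exp(\lambda z/\gamma)F_\gamma'(z)$ is nondecreasing in $z$. The latter property implies, for increments $d$ of either sign,
$$
F_\gamma(z+d)-F_\gamma(z)\ge\frac\gamma\lambda F_\gamma'(z)\big(1-\exp(-\lambda d/\gamma)\big). \tag{14}
$$

Consider the bounded process $\Phi_t=\sum_{\nu\in\mathcal C}F_{\gamma_{t+1}}(V(x_t)-\nu)$. Since $\gamma_{t+1}\le\gamma_t$, inequalities (6), (13) and (14) give
$$
\mathbb E_{t-1}\Delta\Phi\ge c\gamma_tS_t\sum_{\nu\in\mathcal C}F_{\gamma_t}'(V(x_{t-1})-\nu)-C\gamma_t^3 .
$$
Keep only the value $\nu$ nearest to $V(x_{t-1})$. By (7) and (13),
$$
\mathbb E_{t-1}\Delta\Phi\ge c\min\{S_t,\gamma_t\sqrt{S_t}\}-C\gamma_t^3 .
$$
Summing over $t$, we obtain
$$
\sum_{t=t_0}^T\mathbb E\min\{S_t,\gamma_t\sqrt{S_t}\}\le C+C\sum_{t\le T}\gamma_t^3=o(L_T).
$$
For any $\varepsilon\in(0,1]$ we have $\gamma\sqrt S\le\varepsilon\gamma^2+\varepsilon^{-1}\min\{S,\gamma\sqrt S\}$, as one sees by considering whether $\sqrt S\le\varepsilon\gamma$. Since $\varepsilon$ is arbitrary, the lemma follows. $\blacksquare$

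Random drift can now eliminate shared and duplicated signals. Fix
$$
q_0=\frac{p_*}{4nm},\qquad\eta=\frac{p_*q_0}{12K}.
$$
Call round $t$ *clean* if there is a matching $M$ such that, at $x=x_{t-1}$,

- every $e\in M$ has $q_e\ge1-\gamma_t^{3/2}$ and $x_e>3\eta$;
- every $e\notin M$ has $q_e<2q_0$ and $x_e\le2\gamma_t^{3/2}$.

**Lemma 7.** *There is a deterministic sequence of regular rounds, tending to infinity, along which the probability of being clean tends to one.*

**Proof.** Let $t$ be large, and write $x=x_{t-1}$ and $\gamma=\gamma_t$. Fix an edge $e$ and put $w=1-q_e$. Let $r_e$ be the probability that some rival of $e$ is rewarded. At either endpoint $v$ we have $1-s_{v,e}\le w$, so $r_e\le2w$. By Cauchy–Schwarz,
$$
|f_e-s_{v,e}H_v|=\Big|\sum_{e'\in E_v\setminus\{e\}}s_{v,e'}(g_{v,e'}-H_v)\Big|\le\sqrt{wS_t}. \tag{15}
$$
Moreover,
$$
q_e\ge q_0/2\ \text{ and }\ x_e\le3\eta\quad\Longrightarrow\quad S_t\ge c, \tag{16}
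$$
because such an edge has $\varphi_e(y_t)\ge2K$ and $f_e\ge p_*q_0/2$.

Let $\Lambda$ vanish on $[0,q_0]$ and have derivative $(1-q)^{-1/2}-(1-q_0)^{-1/2}$ on $[q_0,1)$. It is bounded and convex. Let $\zeta$ be the continuous function that is $0$ on $[0,\eta]$, linear on $[\eta,2\eta]$, and $1$ beyond $2\eta$. Define $J_e(x)=\zeta(x_e)\Lambda(q_e)$. We claim that
$$
\mathbb E_{t-1}\Delta J_e\ge c\gamma^2B_{e,t}-C\gamma\sqrt{S_t},\qquad B_{e,t}=\frac{r_e\,\mathbf 1\{q_e\ge2q_0,\ x_e>3\eta\}}{(w+\gamma)^{3/2}}. \tag{17}
$$

If $x_e<\eta/2$, then $J_e=0$ before and after the round. Otherwise, the steps $\alpha_v=\gamma/((y_t)_v+\gamma)$ at the endpoints of $e$ lie in $[\gamma/3,C\gamma]$. A reward of $e$ raises $q_e$ by at most $C\gamma w$, and a reward of a rival at $v$ lowers it by $\alpha_vq_e$. Thus $|\Delta q_e|\le C\gamma$ and $\mathbb E_{t-1}|\Delta q_e|\le C\gamma w$. Three cases remain.

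1. If $q_e<q_0/2$, then again $J_e=0$ before and after the round.
2. Suppose that $q_e\ge q_0/2$ and $x_e\le3\eta$. Since $|\Delta\Lambda|\le2|\Delta q_e|/\sqrt w$ and $|\Delta\zeta|\le C\gamma$, we have $\mathbb E_{t-1}|\Delta J_e|\le C\gamma$. Now (16) gives (17).
3. Suppose that $q_e\ge q_0/2$ and $x_e>3\eta$. Then $\zeta=1$ before and after the round. By (2), (15) and $\Delta s_{i,e}\Delta s_{j,e}\ge0$, we have $\mathbb E_{t-1}\Delta q_e\ge-C\gamma\sqrt{wS_t}$. Since $0\le\Lambda'(q_e)\le w^{-1/2}$, the linear term $\Lambda'(q_e)\Delta q_e$ has expectation at least $-C\gamma\sqrt{S_t}$. The remainder $\Delta\Lambda-\Lambda'(q_e)\Delta q_e$ is nonnegative by convexity. If $q_e\ge2q_0$ and a rival is rewarded, the remainder is at least $c\gamma^2(w+\gamma)^{-3/2}$, because $\Lambda''(q)=\frac12(1-q)^{-3/2}$ above $q_0$.

This proves (17). Put $X_t=\sqrt{S_t}/\gamma_t+\sum_eB_{e,t}$. Since each $J_e$ is bounded, (17) and Lemma 6 give
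$$
\sum_{t=t_0}^T\gamma_t^2\,\mathbb EX_t=o(L_T).
$$
By Lemma 2, $\mathbb EX_t\to0$ along some sequence of regular rounds. By Markov's inequality, it remains to show that a large round with $X_t\le\varepsilon_0:=p_*q_0/6$ is clean.

Take $M=\{e:q_e\ge2q_0\}$ and let $e\in M$. Since $S_t\le\gamma^2$, implication (16) forces $x_e>3\eta$. One endpoint $v$ of $e$ has $1-s_{v,e}\ge w/2$, and $H_v\ge f_e\ge2p_*q_0$. By (15),
$$
\varepsilon_0(w+\gamma)^{3/2}\ge r_e\ge H_v-f_e\ge p_*q_0w-\varepsilon_0\gamma\sqrt w .
$$
Hence $6w\le2(w+\gamma)^{3/2}\le3(w+\gamma^{3/2})$, and so $w\le\gamma^{3/2}$. In particular, $M$ is a matching, and every rival of an edge of $M$ has weight at most $2\gamma^{3/2}$.

Finally, consider the heaviest edge outside $M$. If it were not a rival of any edge of $M$, it would be heaviest at both its endpoints. It would then have $q_e\ge1/(nm)\ge2q_0$, a contradiction. So all edges outside $M$ have weight at most $2\gamma^{3/2}$. $\blacksquare$

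Once a state and a signal have both fallen out of use, their choice probabilities stop changing. We show that they then find each other.

**Lemma 8.** *Let $t$ be regular. Condition on any history for which round $t$ is clean with $|M|<n$. With probability $1-o(1)$ as $t\to\infty$, uniformly over such histories, there is a round $\tau\ge t$ with $H_\tau-H_{\tau-1}\ge p_*/4$.*

**Proof.** Call an edge *free* if neither endpoint is covered by $M$. A free edge exists because $m\ge n$. Let $\tau\ge t$ be the first round in which an edge outside $M$ is rewarded. Until then, the entries of $Z$ outside $M$ are constant and at most $2\gamma_t^{3/2}A_{t-1}$. The values $q_e$ are nondecreasing on $M$, nonincreasing outside $M$, and constant on free edges.

Since $|Z_{t-1}|\le2t(1-\delta_1)^{-t}$ and $Z_{t-1}\ge W_0$, a free edge has reward probability at least $\exp(-C_1t)$ in each of these rounds, for a constant $C_1$. With $T=\lceil\exp(2C_1t)\rceil$, it follows that $\tau\le T$ with probability $1-o(1)$.

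Next we bound the probability that $\tau\le T$ and the edge rewarded at $\tau$ is a rival of a given $e\in M$. In round $l\le\tau$, such a rival is rewarded with probability at most $C\gamma_t^{3/2}A_{t-1}/Z_{l-1}(e)$. In the same round, $e$ is rewarded with probability at least $p_*/2$. The probability in question is therefore at most
$$
C\gamma_t^{3/2}A_{t-1}\ \mathbb E_{t-1}\sum_{l=t}^T\frac{\xi_l(e)}{Z_{l-1}(e)}\le C\gamma_t^{3/2}\sum_{l=t-1}^T\frac{A_{t-1}}{A_l}. \tag{18}
$$
The inequality holds because, after $k$ further rewards, the weight of $e$ is at least $3\eta A_{t-1}+a_t+\dots+a_{t+k-1}\ge3\eta A_{t-1+k}$.

Since $A_{l-1}/A_l=1-\gamma_l$, the terms with $l\le2t$ in the last sum total at most $1/\gamma_{2t}$. For $l>2t$ we have $A_l\ge(l-2t)\gamma_{2t}A_{2t}$, and regularity gives $A_{t-1}/A_{2t}\le\exp(-t^{1/3})$. These terms total at most
$$
\frac{(1+\log T)\exp(-t^{1/3})}{\gamma_{2t}}\le\frac1{\gamma_{2t}}
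$$
for large $t$. As $\gamma_{2t}\ge\gamma_t/2$, the bound (18) is $O(\gamma_t^{1/2})$.

Thus, with probability $1-o(1)$, the edge $e$ rewarded at $\tau$ is free. Its new weight is at least $a_t=\gamma_tA_t$, while each of its rivals has weight at most $2\gamma_t^{3/2}A_t$. So $f_e\ge3p_*/4$ afterwards, if $t$ is large. Only the terms of $H$ belonging to $e$ and its rivals change. Beforehand, they totaled at most $2q_0(n+m)\le p_*/2$. $\blacksquare$

**Proof of Theorem 3(a).** If $\inf_t\delta_t>0$, then $|W_t|$ is bounded and Proposition 4 applies. Otherwise, take the sequence of rounds given by Lemma 7.

Since $H_t$ converges almost surely, the probability that it jumps by at least $p_*/4$ at or after round $t$ tends to zero. By Lemma 8, the probability that round $t$ is clean with $|M|<n$ must therefore tend to zero along this sequence. So with probability tending to one, round $t$ is clean with $|M|=n$, and then $H_{t-1}\ge1-\gamma_t^{3/2}$. Hence the almost sure limit of $H_t$ is $1$. $\blacksquare$

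**Proof of Theorem 3(b).** By Lemma 2, $\sum\gamma_t^2<\infty$. Following Hu, Skyrms and Tarrès, we trap the players on a union of stars. Let $G$ have the components
$$
\{(1,1),(2,1)\},\qquad \{(i,i-1)\}\ \text{ for }3\le i<n,\qquad\{(n,j):n-1\le j\le m\}.
$$
Write $H^G=\sum_{e\in G}f_e$ and $H^{\rm out}=H-H^G$. The first component contributes at most $\max\{p_1,p_2\}$, so $H^G\le1-p_*$ always.

Consider the auxiliary process in which rewards outside $G$ are ignored. In this process, each component is rewarded with probability at least some $c_1\in(0,1/(2|G|)]$ in every round. Indeed, if $e$ is its heaviest edge, each endpoint of $e$ has weight at most $|G|Z_t(e)+|W_0|\le CZ_t(e)$.

*All signals remain in use.* Fix a large $T$. With positive probability, the first $T$ rounds reward the edges of $G$ in cyclic order. Condition on this event. Since $a_t$ is nondecreasing, $x_T(e)\ge1/|G|-\gamma_T\ge1/(2|G|)$ for all $e\in G$.

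For a given component, let $\chi_t$ be the indicator that it is rewarded in round $t$, minus its conditional mean. By Doob's inequality, with probability tending to one as $T\to\infty$,
$$
\sup_{t>T}\Big|\sum_{T<l\le t}\gamma_l\chi_l\Big|\le\frac{c_1}4
$$
for every component. Solving (4) shows that the total $x_t$-weight of a component is at least $c_1+\sum_{T<l\le t}(A_l/A_t)\gamma_l\chi_l$. On the event above, summation by parts shows that this is at least $c_1/2$ for all $t\ge T$.

Stop the process if this lower bound ever fails. Let $v$ be state $n$, and let $e=(n,j)\in G$. Before stopping, $\alpha_v\le C\gamma_t$. Edges at $v$ are rewarded with total probability at most $p_n$, so
$$
\mathbb E_{t-1}\Delta s_{v,e}\ge-\alpha_vp_ns_{v,e}(1-s_{j,e})\ge-\frac{\alpha_v|W_0|}{(Z_{t-1})_v}\ge-\frac{C\gamma_t}t .
$$
Both $\sum_{t>T}\gamma_t/t$ and the variance $O(\sum_{t>T}\gamma_t^2)$ of the martingale part tend to zero as $T\to\infty$. These shares start at $1/(4|G|)$ or above. By Doob's inequality again, they all stay above $1/(8|G|)$ with probability tending to one.

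Hence, with positive probability, every signal and every state $i\ge3$ has $Z_t$-weight at least $cA_t$ for all $t\ge T$. Call this event $\mathcal A$.

*Rewards outside $G$ have summable probability.* On $\mathcal A$, an edge $(i,j)\notin G$ with $i\ge3$ has $f_{(i,j)}(Z_t)\le C/A_t^2\le C/t^2$. For $i\in\{1,2\}$ we have $f_{(i,1)}(Z_t)\ge cZ_t(i,1)/A_t$. So for $j\ne1$,
$$
f_{(i,j)}(Z_t)\le\frac C{Z_t(i,1)A_t}\le\frac{Cf_{(i,1)}(Z_t)}{Z_t(i,1)^2}.
$$
Each reward adds at least $1$ to $Z_t(i,1)$, and therefore
$$
\mathbb E\sum_t\frac{f_{(i,1)}(Z_t)}{Z_t(i,1)^2}=\mathbb E\sum_t\frac{\xi_{t+1}(i,1)}{Z_t(i,1)^2}\le\sum_{k\ge0}\frac1{(W_0(i,1)+k)^2}<\infty .
$$
Thus $\sum_tH_t^{\rm out}<\infty$ almost surely on $\mathcal A$.

*Return to the original process.* Comparing probabilities of finite histories and passing to the limit gives
$$
\Pr[\text{no edge outside }G\text{ is ever rewarded}]=\mathbb E_{\rm aux}\prod_{t:\,\xi_t=0}\frac{1-H_{t-1}}{1-H^G_{t-1}} .
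$$
Each factor is positive and at least $1-H^{\rm out}_{t-1}/p_*$. The product is therefore positive on $\mathcal A$, and the event on the left has positive probability. On that event, the conditional Borel–Cantelli lemma gives $H_t^{\rm out}\to0$ almost surely. Hence $\lim_tH_t\le1-p_*$. $\blacksquare$

When $m=n$, the conclusion $H_t\to1$ also means that the strategies converge to a single one-to-one code. They must approach the set of such codes, and they cannot jump between two of them, because a round changes the interpretation of at most one signal. The restriction $n\ge3$ in part (b) cannot be dropped, by the theorem of Argiento et al.

The criterion reverses the usual advice on step sizes. Square summability is the standard condition under which the noise in stochastic approximation averages out. For a single reward–inaction learner in a fixed environment, steps that decay too slowly can cause convergence to an inferior action (Lamberton, Pagès and Tarrès, 2004). In the signaling game, noise is what releases a duplicated signal so that another state can use it. Averaging the noise away preserves the defective code.

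## 3 Conclusion

For every nonincreasing schedule, and every Lewis game with at least three states and enough signals, Roth–Erev learners communicate perfectly in the limit with probability one exactly when their squared forgetting rates have an infinite sum. For constant rates, Proposition 4 extends the guarantee to Bush–Mosteller learning, to discounting only the urns in use, and to dependent sequences of states.

The result is asymptotic. Our proof allows an exponentially long wait for a neglected state to find an unused signal, so it does not identify the schedule that learns fastest. For vanishing rates, it also requires the two players to use the same schedule and initial weights. Learning times and unequal schedules remain open.

## References

R. Argiento, R. Pemantle, B. Skyrms and S. Volkov. Learning to signal: analysis of a micro-level reinforcement model. *Stochastic Processes and their Applications*, 119:373–390, 2009.

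J. Barrett and K. J. S. Zollman. The role of forgetting in the evolution and learning of language. *Journal of Experimental and Theoretical Artificial Intelligence*, 21:293–309, 2009.

D. Catteeuw and B. Manderick. The limits and robustness of reinforcement learning in Lewis signalling games. *Connection Science*, 26:161–177, 2014.

Y. Hu, B. Skyrms and P. Tarrès. Reinforcement learning in signaling game. arXiv:1103.5818, 2011.

D. Lamberton, G. Pagès and P. Tarrès. When can the two-armed bandit algorithm be trusted? *Annals of Applied Probability*, 14:1424–1454, 2004.

D. Lewis. *Convention: A Philosophical Study*. Harvard University Press, 1969.

S. Łojasiewicz. *Ensembles semi-analytiques*. IHÉS lecture notes, 1965.

R. Pemantle. A time-dependent version of Pólya's urn. *Journal of Theoretical Probability*, 3:627–637, 1990.

R. Pemantle and B. Skyrms. Time to absorption in discounted reinforcement models. *Stochastic Processes and their Applications*, 109:1–12, 2004.

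A. E. Roth and I. Erev. Learning in extensive-form games: experimental data and simple dynamic models in the intermediate term. *Games and Economic Behavior*, 8:164–212, 1995.

J.W. Shearer. Coordination games with sequential stochastic learning and language emergence. *Proceedings of the Annual Meeting of the Cognitive Science Society*.

B. Skyrms. *Signals: Evolution, Learning, and Information*. Oxford University Press, 2010.
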